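\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\IND}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\cov}{\operatorname{cov}}

\allowdisplaybreaks

\title{The on-line shortest path problem:\\ high-probability regret, graph by graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
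\maketitle

\begin{abstract}
A decision maker repeatedly selects a path in a directed acyclic graph
$(V,E)$ whose paths all have $K$ edges, and learns the losses of the
selected edges only. The losses are set by an adversary who may react
to earlier selections. For every such graph we determine, up to
logarithmic factors in its size, the smallest regret that can be
guaranteed with probability $1-\delta$ in $n$ rounds, for small $\delta$
and large $n$. The answer is $\Phi\sqrt{n}+\Psi\sqrt{n\ln(1/\delta)}$.
Here $\Phi$ is the maximum of a concave function over unit flows, and
$\Psi^2$ is the largest sum of squared ear lengths in an ear
decomposition of the graph. The upper bound is never of larger order
than the best earlier one, $\sqrt{nK|E|\ln(|E|/\delta)}$, and both of its
terms can be polynomially smaller. In particular, $\Psi^2\le |E|+K|V|$.
On every graph the coefficient $\Psi$ is optimal up to a universal
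constant among guarantees that hold for all $\delta$ at once, and up to
a factor of order $\sqrt{\ln\ln K}$ for a single $\delta$.
\end{abstract}

\noindent
{\bf Index Terms:} On-line learning, shortest paths, semi-bandit
feedback, ear decompositions, minimax regret.

\section{Introduction}

A decision maker who faces an adversarial environment has to randomize.
Its regret, that is, the excess of its cumulative loss over that of the
best fixed action, is therefore a random variable. When only the losses
of the chosen actions are observed, this variable can have a heavy upper
tail, and one looks for bounds that hold with a prescribed probability
$1-\delta$. For the bandit problem with $b$ arms and $n$ rounds, Auer
\emph{et al.}\ \cite{ACFS02} obtained such a bound of order
$\sqrt{nb\ln(b/\delta)}$. Gerchinovitz and Lattimore \cite{GL16} showed
that the dependence on $\delta$ is necessary. Bacchiocchi, Cesari, and
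Colomboni \cite{BCC26} recently showed that the whole bound is tight
against non-oblivious adversaries, for small $\delta$ and large $n$.

In the on-line shortest path problem the actions are the $N$ paths
between two vertices of a directed acyclic graph $(V,E)$. Suppose that
each path has $K$ edges and that the losses of the edges on the chosen
path are revealed. The main theorem of Gy\"orgy, Linder, Lugosi, and
Ottucs\'ak \cite{GLLO07} bounds the regret, with probability $1-\delta$,
by a constant times
\begin{equation}\label{eq:gllo}
K\sqrt{n|\cC|\ln N}+\sqrt{nK|E|\ln(|E|/\delta)},
\end{equation}
where $\cC$ is a set of paths covering all edges. Audibert, Bubeck, and
Lugosi \cite{ABL14} later reduced the expected regret with respect to a
fixed path to $O(\sqrt{nK|E|})$, which is optimal for the worst graph.
They use mirror descent over flows; see also Koolen, Warmuth, and Kivinen
\cite{KWK10} and Zimin and Neu \cite{ZN13}. Neu and Bart\'ok \cite{NB16}
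proved a high-probability bound for a perturbed-leader method, with a
worse dependence on $K$. Mirror descent combined with the implicit
exploration estimates of Koc\'ak \emph{et al.}\ \cite{KNVM14} and Neu
\cite{Neu15} gives the high-probability bound
\begin{equation}\label{eq:ix}
O\Bigl(\sqrt{nK|E|\ln(|E|/\delta)}\Bigr).
\end{equation}
This combination is analyzed, in related models, by Jin \emph{et al.}\
\cite{JJLSY20} and Maiti \emph{et al.}\ \cite{MFJRF25}. To our knowledge,
(\ref{eq:ix}) is the best available high-probability bound. By
\cite{BCC26} it is tight for a graph made of disjoint paths, so an
improvement must use more of the graph than the numbers $K$ and $|E|$.

In this paper we identify the two features of the graph that matter. We
give an algorithm whose regret is, with probability $1-\delta$, at most
\[
\tfrac92\Phi\sqrt n+\Psi\sqrt{8n\ln(2/\delta)}+K\ln(2/\delta),
\]
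where $\Phi$ is defined through flows and $\Psi$ through ear
decompositions. The bound implies (\ref{eq:gllo}) and (\ref{eq:ix}) up to
constants. It rests on an exponential inequality for the estimated loss
of a whole path, which replaces the usual union bound over edges. We then
prove lower bounds for every individual graph. If a guarantee has to hold
for all $\delta$ simultaneously, as the first statement of the main
theorem of \cite{GLLO07} does, then $\Psi$ is the right coefficient up to
a universal constant. For a single $\delta$, the second term is optimal
up to a factor of order $\sqrt{\ln\ln K}$, and the first up to a factor
of order $\ln^{3/2}|\cC|$.

The model is fixed in Section~\ref{sec:model}, and the two parameters are
introduced in Section~\ref{sec:param}. Section~\ref{sec:alg} contains the
algorithm and its analysis. The lower bounds involving $\Psi$ and $\Phi$
are proved in Sections~\ref{sec:conf} and~\ref{sec:lead}, respectively.

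\section{The shortest path problem in the bandit setting}
\label{sec:model}

Let $(V,E)$ be a finite directed acyclic graph, possibly with parallel
edges, with source $u$ and destination $v$. The other vertices are called
\emph{inner}. A \emph{path} always leads from $u$ to $v$, and $\cP$ is
the set of paths. As in the main theorem of \cite{GLLO07}, every edge
lies on a path and all paths have $K$ edges. (Any acyclic graph can be
padded with edges of zero loss to have this form, and our upper bound
then applies to the padded graph.)

Each vertex has a \emph{level} in $\{0,\ldots,K\}$, namely its distance
from $u$. The \emph{layer} $E_k$ consists of the edges from level $k-1$
to level $k$. An edge that is alone in its layer belongs to all paths and
can be contracted without affecting the regret. We therefore assume that
$|E_k|\ge2$ for all $k$. From now on, $\cC$ is a smallest set of paths
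covering $E$.

In round $t=1,\ldots,n$ the adversary fixes losses $\ell_{e,t}\in[0,1]$,
$e\in E$. They may depend on its own randomization and on the earlier
choices $\bI_1,\ldots,\bI_{t-1}$ of the decision maker. The decision maker
draws $\bI_t\in\cP$ and observes $\ell_{e,t}$ for $e\in\bI_t$. Put
\[
\ell_{\bi,t}=\sum_{e\in\bi}\ell_{e,t},\quad
L_{\bi,n}=\sum_{t=1}^n\ell_{\bi,t},\quad
\widehat L_n=\sum_{t=1}^n\ell_{\bI_t,t},\quad
R_n=\widehat L_n-\min_{\bi\in\cP}L_{\bi,n}.
\]
The \emph{minimax regret} $R_n^*(\delta)$ of the graph is the infimum of
the numbers $r$ for which some algorithm has $\PROB[R_n>r]\le\delta$
against all adversaries.

\section{Flows and ear decompositions}
\label{sec:param}

Identify each path with its indicator vector, and let $\cX$ be the convex
hull of $\cP$, that is, the set of unit flows from $u$ to $v$. With
$\phi(x)=x\ln(1/x)$ and $\phi(0)=0$, the first parameter is
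\begin{equation}\label{eq:Phi}
\Phi=\max_{x\in\cX}\sum_{e\in E}\sqrt{\phi(x_e)} .
\end{equation}
Fix a maximizer $x^*$. The function $\sqrt\phi$ is concave with infinite
slope at $0$ and $1$, and some flow has all coordinates in $(0,1)$. Hence
$0<x_e^*<1$ for every $e$.

A \emph{segment} $\sigma$ is a nonempty sequence of consecutive edges
between any two vertices. Its length is $|\sigma|$, and its \emph{span}
is the interval between the levels of its two ends. Its other vertices
are \emph{interior} to it. Segments are \emph{disjoint} if they have no
common edge and no vertex is interior to two of them. An \emph{ear
decomposition}, a notion going back to Whitney \cite{Whi32}, is a
partition of $E$ into segments $\sigma_0,\sigma_1,\ldots,\sigma_m$ such
that $\sigma_0$ is a path and each later segment meets the earlier ones
exactly in its two ends. The segments $\sigma_1,\ldots,\sigma_m$ are the
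\emph{ears}. The second parameter is defined by
\[
\Psi^2=\max\sum_{i=1}^m|\sigma_i|^2 ,
\]
where the maximum is over all ear decompositions. The next lemma shows
that the ordering condition can be dropped, and that optimal
decompositions are nested.

\begin{lemma}\label{le:ears}
Let $\cD$ maximize $\sum_{\sigma\in\cD}|\sigma|^2$ among all partitions
of $E$ into disjoint segments. Then every inner vertex $s$ is interior to
exactly one member $\sigma(s)$ of $\cD$. If $s$ is an end of
$\tau\in\cD$, then the span of $\tau$ is a proper subset of the span of
$\sigma(s)$. Ordered by decreasing length, $\cD$ is an ear decomposition,
and $\sum_{\sigma\in\cD}|\sigma|^2=K^2+\Psi^2$.
\end{lemma}

\begin{proof}
If $s$ were interior to no member, we could join a member ending at $s$
to one starting there and increase the sum. Now let $\tau$ start at $s$,
and let $\sigma(s)$ have $a\ge1$ edges before $s$ and $b$ edges after it.
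Cut $\sigma(s)$ at $s$ and join its first part to $\tau$. The segments
remain disjoint and the sum changes by $2a(|\tau|-b)$. Thus
$|\tau|\le b$, which is the claim about spans. The case in which $\tau$
ends at $s$ is symmetric.

It follows that a longest member is a path. It also follows that each end
of a member is $u$, $v$, or an interior vertex of a longer member, and
that its interior vertices lie on no other member of equal or greater
length. So $\cD$ is an ear decomposition. Conversely, every ear
decomposition is a partition into disjoint segments, which gives the
value of the sum.
\end{proof}

The coordinates of a flow sum to $K$, and the ears have $|E|-K\ge K$
edges in total. Moreover, $\sum_{\sigma\in\cD}(|\sigma|-1)=|V|-2$.
Jensen's inequality and $|\sigma|\le K$ therefore give
\begin{equation}\label{eq:compare}
\Phi\le\sqrt{K|E|\ln(|E|/K)},\qquad
K\le\Psi^2\le\min\bigl\{K|E|,\ |E|+K|V|\bigr\}.
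\end{equation}
The table lists orders of magnitude for some graphs. In (\ref{eq:ix}),
the quantity $\sqrt{K|E|}$ multiplies both $\sqrt{n\ln|E|}$ and
$\sqrt{n\ln(1/\delta)}$.

\begin{center}
\begin{tabular}{l|ccc}
graph & $\sqrt{K|E|}$ & $\Phi$ & $\Psi$\\ \hline
$b$ disjoint paths & $K\sqrt b$ & $K\sqrt{b\ln b}$ & $K\sqrt b$\\
$K$ pairs of parallel edges in series & $K$ & $K$ & $\sqrt K$\\
the same, with one pair replaced by $K^2$ edges & $K^{3/2}$ & $K\sqrt{\ln K}$ & $K$\\
complete trellis, $K$ vertices per inner level & $K^2$ & $K^2\sqrt{\ln K}$ & $K^{3/2}$
\end{tabular}
\end{center}

\section{A bandit algorithm with edge-dependent exploration}
\label{sec:alg}

A flow $q\in\cX$ with positive coordinates defines a random path, the
\emph{$q$-walk}. It starts at $u$ and leaves each vertex along an edge
$e$ with probability proportional to $q_e$. The walk contains $e$ with
probability $q_e$. Let $q(f\,|\,e)$ be the conditional probability that
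it contains $f$, given that it contains $e$. For $f\in E_l$ define
\[
h_f(q)=\frac12+\sum_{k<l}\ \max_{e\in E_k}\bigl(q(f\,|\,e)-q_f\bigr).
\]
Each maximum is nonnegative, since $q_f=\sum_{e\in E_k}q_e\,q(f\,|\,e)$.
The sum measures how strongly the observation of $f$ is tied to
observations made earlier on the walk. The algorithm biases the loss
estimate of each edge according to this quantity.

In other respects the algorithm is entropic mirror descent over flows
\cite{KWK10,ABL14,ZN13} with implicit exploration \cite{KNVM14,Neu15}.
Learning rates and exploration parameters that vary with the position
have been used for game trees by Bai \emph{et al.}\ \cite{BJMY22} and
Fiegel \emph{et al.}\ \cite{FMKMPV23}.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\begin{center}
A SHORTEST PATH ALGORITHM WITH EDGE-DEPENDENT EXPLORATION
\end{center}
\textbf{Parameter:} $\beta>0$.\\
\textbf{Initialization:} Let $\eta_e=\sqrt{\phi(x_e^*)/n}$ for $e\in E$,
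and $S_0=0\in\mathbb{R}^E$. In round $t=1,\ldots,n$:
\begin{itemize}
\item[(a)] Find the flow
\[
q_t=\mathop{\rm argmax}_{x\in\cX}
\Bigl\{-\langle x,S_{t-1}\rangle+\sum_{e\in E}\phi(x_e)/\eta_e\Bigr\}.
\]
\item[(b)] Set $h_{e,t}=h_e(q_t)$ and
$\lambda_t=\beta\big/\sqrt{\sum_{e}h_{e,t}}$.
\item[(c)] Draw $\bI_t$ as a $q_t$-walk.
\item[(d)] Form the estimates
\[
\hl_{e,t}=\frac{\ell_{e,t}\IND{e\in\bI_t}}{q_{e,t}+\lambda_th_{e,t}+\eta_e/2}
\]
and set $S_t=S_{t-1}+\hl_t$.
\end{itemize}
\end{minipage}}
\end{center}

Our main result is the following bound. The algorithm needs neither an
ear decomposition nor the value of $\Psi$ to achieve it.

\begin{theorem}\label{th:upper}
For every $n\ge1$, $\beta>0$, and $\delta\in(0,1)$, and against every
adversary, the algorithm satisfies, with probability at least $1-\delta$,
\[
R_n\le\frac92\Phi\sqrt n+2\beta n\Psi
+\Bigl(\frac{\Psi}{\beta}+K\Bigr)\ln\frac2\delta .
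\]
In particular, for $\beta=\sqrt{\ln(2/\delta)/(2n)}$,
\[
R_n\le\frac92\Phi\sqrt n+\Psi\sqrt{8n\ln\frac2\delta}+K\ln\frac2\delta .
\]
\end{theorem}

By (\ref{eq:compare}), the last term is dominated by the second one when
$n\ge K\ln(2/\delta)$. The theorem also implies (\ref{eq:ix}), and hence
(\ref{eq:gllo}). This follows from (\ref{eq:compare}) if
$n\ge\ln(2/\delta)$, and from $R_n\le nK$ otherwise.

The proof uses three lemmas and the elementary inequality
\begin{equation}\label{eq:log}
\frac{a}{1+a/2}\le\ln(1+a),\qquad a\ge0 .
\end{equation}
The first lemma is where ear decompositions enter.

\begin{lemma}\label{le:h}
For every positive flow $q$,
$\ \sum_{f\in E}h_f(q)\le(\Psi^2+K)/2\le\Psi^2$.
\end{lemma}

\begin{proof}
Let every vertex other than $v$ independently select one outgoing edge,
with the transition probabilities of the $q$-walk. For $e$ in an earlier
layer than $f$, say that $e$ \emph{leads to} $f$ if one traverses $f$
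when following the selected edges from the head of $e$. This has
probability $q(f\,|\,e)$. For $f\in E_l$, let $d(f)$ be the number of
layers containing an edge that leads to $f$. Then
\[
\sum_{k<l}\max_{e\in E_k}q(f\,|\,e)\le\EXP\, d(f).
\]

The layers counted by $d(f)$ are consecutive and directly precede $E_l$.
Thus $d(f)=0$ if $f$ starts at $u$ or is not selected. Otherwise
$d(f)=1+\max_e d(e)$, where $e$ ranges over the edges entering the tail
of $f$. At every inner vertex, join the selected edge to an incoming edge
with the largest value of $d$. This partitions $E$ into disjoint
segments, and along each of them $d$ takes the values $0,1,2,\ldots$ in
turn. By Lemma~\ref{le:ears},
\[
\sum_{f\in E}\Bigl(d(f)+\frac12\Bigr)=\frac12\sum_\sigma|\sigma|^2
\le\frac{K^2+\Psi^2}{2}.
\]
Take expectations and subtract
$\sum_l\sum_{f\in E_l}(l-1)q_f=K(K-1)/2$. This gives the first
inequality, and the second follows from (\ref{eq:compare}).
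\end{proof}

The next lemma is the exponential inequality for whole paths. For $K=1$
it reduces to the one behind the analysis of Neu \cite{Neu15}.

\begin{lemma}\label{le:mgf}
Let $\bI$ be a $q$-walk, $\ell\in[0,1]^E$, $\lambda>0$, and
$\tl_e=\ell_e\IND{e\in\bI}/(q_e+\lambda h_e(q))$. Then, for every
$y\in\cX$,
\[
\EXP\exp\bigl(\lambda\langle y,\tl-\ell\rangle\bigr)\le1 .
\]
\end{lemma}

\begin{proof}
By convexity we may assume that $y$ is a path $(e_1,\ldots,e_K)$. Write
$q_k,h_k,\ell_k,\tl_k$ for the values at $e_k$, and set
\[
\chi_k=\IND{e_k\in\bI},\quad
a_k=\frac{\lambda\ell_k}{q_k+\lambda(h_k-1/2)},\quad
Y_k=\prod_{j\le k}(1+a_j\chi_j),\quad z_k=\EXP Y_k,
\]
with $Y_0=z_0=1$. By (\ref{eq:log}) and $\ell_k\le1$ we have
$\exp(\lambda\tl_k)\le1+a_k\chi_k$. It is therefore enough to show that
\begin{equation}\label{eq:induct}
z_l-z_{l-1}\le\lambda\ell_lz_{l-1},\qquad l=1,\ldots,K,
\end{equation}
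since then $z_K\le\exp(\lambda\sum_l\ell_l)$.

We use induction on $l$. Note that
$Y_{l-1}=1+\sum_{k<l}a_k\chi_kY_{k-1}$. By the Markov property of the
walk, for $k<l$,
\[
\EXP[a_k\chi_kY_{k-1}\chi_l]=q(e_l\,|\,e_k)\,(z_k-z_{k-1}).
\]
Consequently,
\[
\EXP[\chi_lY_{l-1}]
=q_lz_{l-1}+\sum_{k<l}\bigl(q(e_l\,|\,e_k)-q_l\bigr)(z_k-z_{k-1}).
\]
The sequence $z_k$ is nondecreasing, so the induction hypothesis gives
$0\le z_k-z_{k-1}\le\lambda z_{l-1}$ for $k<l$. The right-hand side is
thus at most $z_{l-1}\bigl(q_l+\lambda(h_l-1/2)\bigr)$. Since
$z_l-z_{l-1}=a_l\EXP[\chi_lY_{l-1}]$, we obtain (\ref{eq:induct}).
\end{proof}

For $Z\in\mathbb{R}^E$ let
\[
F(Z)=\max_{x\in\cX}\Bigl\{\langle x,Z\rangle+\sum_e\phi(x_e)/\eta_e\Bigr\}.
\]
The maximizer $x(Z)$ is unique, and it is positive because $\phi$ has
infinite slope at $0$. Clearly $F(Z)\ge\langle\bi,Z\rangle$ for every
path $\bi$.

\begin{lemma}\label{le:F}
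We have $F(0)=n\sum_e\eta_e=\Phi\sqrt n$, and for all $Z,z\in\mathbb{R}^E$,
\[
F(Z+z)-F(Z)\le\sum_e x_e(Z)\,\frac{\exp(\eta_ez_e)-1}{\eta_e}.
\]
\end{lemma}

\begin{proof}
At $x^*$, the gradient of the concave function $\sum_e\phi(x_e)/\eta_e$
is $2\sqrt n$ times the gradient of the objective in (\ref{eq:Phi}).
Hence $x(0)=x^*$, and the first statement follows. For the second, let
$y=x(Z)$. The first-order optimality condition at $y$ gives, for
$x\in\cX$,
\[
\langle x,Z\rangle+\sum_e\frac{\phi(x_e)}{\eta_e}
\le F(Z)-\sum_e\frac1{\eta_e}\Bigl(x_e\ln\frac{x_e}{y_e}-x_e+y_e\Bigr).
\]
Add $\langle x,z\rangle$ to both sides. Over all nonnegative vectors $x$,
the right-hand side is then largest at $x_e=y_e\exp(\eta_ez_e)$, and this
value gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\EXP_t$ denote expectation conditional on the first $t-1$ rounds and
on the loss vector $\ell_t$. We apply Lemma~\ref{le:F} along two
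sequences.

The first sequence is $-S_t$. Since $q_t=x(-S_{t-1})$,
$\exp(-a)\le1-a+a^2/2$ for $a\ge0$, and $q_{e,t}\hl_{e,t}\le1$,
\[
F(-S_t)-F(-S_{t-1})\le-\sum_e(q_{e,t}-\eta_e/2)\,\hl_{e,t}.
\]
The left-hand side is also nonpositive. Moreover,
$\ell_{\bI_t,t}=\sum_e(q_{e,t}+\lambda_th_{e,t}+\eta_e/2)\hl_{e,t}\le K$.
Therefore
\[
\ell_{\bI_t,t}+F(-S_t)-F(-S_{t-1})\le
B_t:=\min\Bigl\{K,\ \sum_e(\lambda_th_{e,t}+\eta_e)\hl_{e,t}\Bigr\}.
\]
Summing over $t$, we get for every path $\bi$
\begin{equation}\label{eq:first}
\widehat L_n-\langle\bi,S_n\rangle\le\Phi\sqrt n+\sum_{t=1}^nB_t .
\end{equation}

The second sequence is the estimation error
$Z_t=\sum_{j\le t}(\hl_j-\ell_j)$. Controlling an error by an auxiliary
run of mirror descent is a device of Nemirovski \emph{et al.}\
\cite{NJLS09}. Let
$\tl_{e,t}=\ell_{e,t}\IND{e\in\bI_t}/(q_{e,t}+\lambda_th_{e,t})$. By
(\ref{eq:log}), $\exp(\eta_e\hl_{e,t})\le1+\eta_e\tl_{e,t}$, and so
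\[
\exp\bigl(\eta_e(\hl_{e,t}-\ell_{e,t})\bigr)
\le\exp(-\eta_e\ell_{e,t})+\eta_e\tl_{e,t}
\le1+\eta_e(\tl_{e,t}-\ell_{e,t})+\eta_e^2/2 .
\]
With $X_t=\langle x(Z_{t-1}),\tl_t-\ell_t\rangle$, Lemma~\ref{le:F} gives
$F(Z_t)-F(Z_{t-1})\le X_t+\frac12\sum_e\eta_e$. Hence, for every path
$\bi$,
\begin{equation}\label{eq:second}
\langle\bi,S_n\rangle-L_{\bi,n}\le F(Z_n)\le\frac32\Phi\sqrt n+\sum_{t=1}^nX_t .
\end{equation}

It remains to bound the two random sums. By Lemma~\ref{le:h},
\[
\lambda_t\ge\beta/\Psi\qquad\text{and}\qquad
\lambda_t\sum_eh_{e,t}\le\beta\Psi .
\]
Lemma~\ref{le:mgf} gives $\EXP_t\exp(\lambda_tX_t)\le1$, and then
$\EXP_t\exp(\beta X_t/\Psi)\le1$ by Jensen's inequality. By Markov's
inequality, with probability at least $1-\delta/2$,
\[
\sum_{t=1}^nX_t\le\frac\Psi\beta\ln\frac2\delta .
\]
Next, $\EXP_t\hl_{e,t}\le1$ implies $\EXP_tB_t\le\beta\Psi+\Phi/\sqrt n$.
Since $\exp(a)\le1+2a$ on $[0,1]$, we have
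$\EXP_t\exp(B_t/K)\le\exp\bigl(2(\beta\Psi+\Phi/\sqrt n)/K\bigr)$. So, with
probability at least $1-\delta/2$,
\[
\sum_{t=1}^nB_t\le2\beta n\Psi+2\Phi\sqrt n+K\ln\frac2\delta .
\]
Adding (\ref{eq:first}) and (\ref{eq:second}) completes the proof.
\end{proof}

The algorithm never enumerates paths. The initialization and step (a)
maximize a separable concave function of $|E|$ variables under the flow
constraints; our analysis takes these programs to be solved exactly. The
probability $q(f\,|\,e)$ depends on $e$ only through its head. One forward
pass from each vertex therefore carries out step (b) in $O(|V||E|)$
operations. A round is thus more expensive than in \cite{GLLO07}, where
it takes $O(|E|)$ time.

\section{Lower bounds for the confidence term}
\label{sec:conf}

In this section we show that $\Psi$ is the right coefficient on every
graph, even if the losses are fixed in advance. For $K=1$, results of
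this kind are due to Gerchinovitz and Lattimore \cite{GL16}, whose
change-of-measure approach we follow. The numerical constants below are
very far from sharp.

For $\theta\ge2K$, Theorem~\ref{th:upper} with $\beta=2\Psi/\theta$ gives
a single algorithm such that
\begin{equation}\label{eq:tail}
\PROB\bigl[R_n>A+\theta\ln(1/\delta)\bigr]\le\delta
\qquad\text{for all }\delta\in(0,1),
\end{equation}
with $A=4n\Psi^2/\theta+\frac92\Phi\sqrt n+\theta\ln2$. If
$\theta\le\sqrt n\min\{\Psi,\Psi^2/\Phi\}$, then $A\le10n\Psi^2/\theta$.
This trade-off between $A$ and $\theta$ is optimal up to a universal
constant.

\begin{theorem}\label{th:tail}
There is a universal $c>0$ such that the following holds on every graph.
If $K\Psi^2\le\theta\le c\Psi\sqrt n$ and an algorithm satisfies
(\ref{eq:tail}) for every fixed loss sequence, then
$A\ge c\,n\Psi^2/\theta$.
\end{theorem}

An algorithm tuned to one value of $\delta$ can gain very little.

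\begin{theorem}\label{th:fixed}
There are universal $c,\delta_0>0$ such that the following holds on every
graph. If $\delta\le\delta_0$ and $n\ge\Psi^2\ln(1/\delta)$, then for
every algorithm there is a fixed loss sequence with
\[
\PROB\left[R_n>c\,\Psi\sqrt{\frac{n\ln(1/\delta)}{\ln\ln(3K)}}\right]>\delta .
\]
\end{theorem}

The idea is to put the same noise on all edges of an ear, so that a long
ear is hard to estimate. The decision maker might defeat this by visiting
many ears briefly in each round. We therefore charge a toll for every
visit, and we have to show that a good path can avoid most of the tolls.

Fix $\cD$ as in Lemma~\ref{le:ears}, with initial path $\sigma_0$ and set
of ears $\cT$. For $\tau\in\cT$, let $\tau^+$ be $\tau$ continued to $v$
by leaving each inner vertex $s$ along $\sigma(s)$. Let $\tau^-$ be $\tau$
continued backwards to $u$ by entering each inner vertex $s$ along
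$\sigma(s)$. Their union is a path $\bi_\tau$.

A \emph{piece} is a segment contained in an ear. The \emph{gates} of a
piece $\pi$ are its first edge and the edges outside $\pi$ whose head is
interior to $\pi$. Let $\gamma_\pi(\bi)$ be the number of gates of $\pi$
on the path $\bi$. If $\bi$ contains an edge of $\pi$, then
$\gamma_\pi(\bi)\ge1$. The rules defining $\tau^+$ and $\tau^-$ give the
following two facts.
\begin{itemize}
\item[(F)] If $\tau^+$ contains an edge or a gate of $\pi$, then it
follows $\pi$ from there through the last edge of $\pi$. In particular,
it contains at most one gate of $\pi$.
\item[(B)] If $\tau^-$ contains an edge of $\pi$, then it contains all
earlier edges of $\pi$. The only gate of $\pi$ that can lie in
$\tau^-\setminus\tau$ is the first edge of $\pi$.
\end{itemize}

The \emph{core} $\tau^\circ$ of an ear $\tau$ is a longest piece of
$\tau$ whose span is a dyadic interval $[i2^j,(i+1)2^j]$, where $i,j\ge0$
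are integers. Then $|\tau^\circ|>|\tau|/4$. With
$w_\tau=|\tau^\circ|^2$ and $W=\sum_{\tau\in\cT}w_\tau$, we have
$\Psi^2/16\le W\le\Psi^2$.

\begin{lemma}\label{le:gates}
For every ear $\tau$ and every $j$, the sum of $\gamma_\pi(\bi_\tau)$
over all cores $\pi$ of length $2^j$ is at most $16$. It is zero if
$2^j<|\tau^\circ|$.
\end{lemma}

\begin{proof}
Move away from $\tau$ along $\bi_\tau$ in either direction. One stays on
a member of $\cD$ until one of its ends is reached, and then, by
Lemma~\ref{le:ears}, passes to a member with a larger span. So if an ear
$\sigma$ has an edge or an interior vertex on $\bi_\tau$, its span
contains that of $\tau$. This applies whenever
$\gamma_{\sigma^\circ}(\bi_\tau)>0$, and it gives
$|\sigma^\circ|\ge|\tau^\circ|$.

If in addition $|\sigma^\circ|=2^j$, then $|\sigma|<4\cdot2^j$. The span
of $\sigma^\circ$ is then contained in the interval of radius $4\cdot2^j$
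around the first level of $\tau$, which leaves at most $8$ dyadic
intervals. Consider the cores spanning one of these intervals. By (F),
once $\tau^+$ uses a gate of one of them, it stays on that core to the
end of the interval. As the cores are disjoint, $\tau^+$ contributes at
most $1$ to the sum over these cores. By (B), $\tau^-\setminus\tau$ also
contributes at most $1$.
\end{proof}

Fix an algorithm, and let $p(z)$ be the supremum of $\PROB[R_n>z]$ over
all fixed loss sequences. The next lemma contains the statistical part of
both proofs.

\begin{lemma}\label{le:test}
Let $\Pi$ be a family of disjoint pieces with amplitudes
$0<a_\pi\le|\pi|$ and tolls $\Delta_\pi>0$, and let
$T(\bi)=\sum_{\pi\in\Pi}\Delta_\pi\gamma_\pi(\bi)$. Suppose that $M\ge4$
and $r>0$ satisfy
\[
p(r)\le\frac14,\qquad r^2\ge n\sum_{\pi\in\Pi}a_\pi^2,\qquad
8M\Delta_\pi\le\min\{1,a_\pi\}\quad(\pi\in\Pi).
\]
Then there are numbers $\nu_\pi\ge0$ with
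$\sum_\pi\nu_\pi\Delta_\pi\le2r$ that have the following property. If a
path $\bi$ contains all pieces of a subfamily $\Pi'\subseteq\Pi$, and
$D=\sum_{\pi\in\Pi'}\Delta_\pi$ satisfies $nD\ge8r$ and $MD\ge4T(\bi)$,
then
\[
\ln\frac1{8p(nD)}\le32M^2\sum_{\pi\in\Pi'}\frac{\nu_\pi\Delta_\pi^2}{a_\pi^2}.
\]
\end{lemma}

\begin{proof}
Let $\xi_{\pi,t}\in\{-1,1\}$ be independent, and set
\[
\ell_{e,t}=\frac12+\sum_{\pi:\ e\text{ is a gate of }\pi}\Delta_\pi
+\sum_{\pi:\ e\in\pi}\frac{a_\pi\xi_{\pi,t}}{4|\pi|}.
\]
We call the last term the noise. An edge belongs to at most one piece and
is a gate of at most two, so $\ell_{e,t}\in[0,1]$. The path $\sigma_0$
carries neither tolls nor noise, so $L_{\sigma_0,n}=nK/2$. The sign
$\xi_{\pi,t}$ is \emph{seen} if $\bI_t$ contains an edge of $\pi$. In that
case $\pi$ contributes at least $\Delta_\pi$ to $T(\bI_t)$.

Under $\PROB_0$ let all signs be uniform. Consider the history of chosen
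paths and observed losses, cut off just before the observations of the
first round in which the accumulated toll exceeds $2r$. Let $\nu_\pi$ be
the expected number, under $\PROB_0$, of signs of $\pi$ seen in this
truncated history. Then $\sum_\pi\nu_\pi\Delta_\pi\le2r$.

Now fix $\bi$ and $\Pi'$. Under $\PROB_1$ let the signs of each
$\pi\in\Pi'$ have mean $-4M\Delta_\pi/a_\pi\in[-1/2,0]$, the others
remaining uniform. The Kullback--Leibler divergence of a uniform sign
from a sign with mean $m$, $|m|\le1/2$, is $-\frac12\ln(1-m^2)\le m^2$. By
the chain rule, the divergence between the laws of the truncated history
under $\PROB_0$ and $\PROB_1$ satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}\le16M^2\sum_{\pi\in\Pi'}\nu_\pi\Delta_\pi^2/a_\pi^2 .
\end{equation}

Write
\[
\widehat L_n=\frac{nK}2+\sum_tT(\bI_t)+U,\qquad
L_{\bi,n}=\frac{nK}2+nT(\bi)+U'+U'',
\]
where $U'$ and $U''$ are the parts of the noise on $\bi$ that come from
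seen and unseen signs, respectively. The event
\[
\cE=\Bigl\{\sum_tT(\bI_t)\le2r,\ \ U\ge-r,\ \ U'\le r\Bigr\}
\]
is determined by the truncated history. Under $\PROB_0$, both $U$ and
$U'$ are sums of martingale differences, with variance at most
$n\sum_\pi a_\pi^2/16\le r^2/16$. Comparison with $\sigma_0$ shows that
$R_n\ge\sum_tT(\bI_t)+U$. Hence, by Chebyshev's inequality,
$\PROB_0[\cE]\ge1-p(r)-2/16\ge1/2$.

Under $\PROB_1$, given the full history of the decision maker, the unseen
signs are independent and keep their original laws. On $\cE$, the
conditional mean of $U''$ is therefore at most $-M(nD-2r)$, and its
conditional variance is at most $r^2/16$. So on $\cE$, with conditional
probability at least $1/2$,
\[
R_n\ge U-nT(\bi)-U'-U''\ge M(nD-2r)-nT(\bi)-3r\ge\frac{MnD}2-3r>nD .
\]
It follows that $\PROB_1[\cE]\le2p(nD)$. Lemma~\ref{le:standard}(b) in the
Appendix now gives $\mathrm{KL}\ge\frac12\ln\frac1{8p(nD)}$, and
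(\ref{eq:kl}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tail}]
Take $c=2^{-27}$ and $r=2^{-26}n\Psi^2/\theta$, and suppose that $A<r/2$.
The upper bound on $\theta$ gives $r\ge\Psi\sqrt n$ and $r\ge4\theta$. By
(\ref{eq:tail}), $p(z)\le\exp(-(z-A)/\theta)$ for $z>A$. In particular,
$p(r)\le1/4$.

We apply Lemma~\ref{le:test} to the family of all cores, with
\[
a_\pi=|\pi|,\qquad\Delta_\pi=\frac{8rK}{n|\pi|},\qquad M=128 .
\]
Its assumptions hold, since $\theta\ge K\Psi^2$ gives
$\Delta_\pi\le2^{-23}$. For a core $\pi=\tau^\circ$, take $\bi=\bi_\tau$
and $\Pi'=\{\pi\}$. Then $n\Delta_\pi\ge8r$, and Lemma~\ref{le:gates}
gives
\[
T(\bi_\tau)\le16\Delta_\pi\bigl(1+\tfrac12+\tfrac14+\cdots\bigr)=32\Delta_\pi .
\]
Using $A\le n\Delta_\pi/16$ and $n\Delta_\pi\ge32\theta$, we obtain
\[
\frac{n\Delta_\pi}{2\theta}\le\frac{n\Delta_\pi-A}{\theta}-\ln8
\le\ln\frac1{8p(n\Delta_\pi)}\le2^{19}\,\frac{\nu_\pi\Delta_\pi^2}{|\pi|^2}.
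\]
Thus $\nu_\pi\Delta_\pi\ge2^{-20}n|\pi|^2/\theta$. Summing over the cores
gives $2r\ge2^{-20}nW/\theta\ge4r$, a contradiction.
\end{proof}

This argument used the tail of $R_n$ at many different points. If only
one point is available, the tolls have to be balanced so that many of the
paths $\bi_\tau$ pay about the same total.

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
\emph{Choice of the pieces.} For an edge $e$ and a piece $\pi$ let
\[
\mu^+(e)=\sum_{\tau:\,e\in\tau^+}w_\tau,\qquad
\mu^-(e)=\sum_{\tau:\,e\in\tau^-}w_\tau,\qquad
g(\pi)=\sum_{\tau\in\cT}w_\tau\gamma_\pi(\bi_\tau).
\]
Along a core $\sigma^\circ$, the function $\mu^+$ is nondecreasing by (F)
and $\mu^-$ is nonincreasing by (B). Both take values in
$[w_\sigma,g(\sigma^\circ)]$ there. So $\sigma^\circ$ can be cut into
$k_\sigma\le1+2\log_2(g(\sigma^\circ)/w_\sigma)$ pieces, on each of which
both functions vary by a factor of at most $2$. By Lemma~\ref{le:gates},
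$\sum_\sigma g(\sigma^\circ)\le16W\log_2(2K)$. Jensen's inequality gives
\[
\sum_{\sigma\in\cT}\frac{w_\sigma}{W}\,k_\sigma\le\kappa:=9+2\log_2\log_2(2K).
\]
Hence the ears with $k_\sigma\le2\kappa$ have total weight at least $W/2$.
Let $\Pi$ consist of the pieces of their cores. Divide the weight
$w_\sigma$ of each such ear among its pieces, in shares $\alpha_\pi$
proportional to $|\pi|^2$. By the Cauchy--Schwarz inequality,
$\alpha_\pi\le k_\sigma|\pi|^2\le2\kappa|\pi|^2$. Also
$W/2\le\sum_{\pi\in\Pi}\alpha_\pi\le W$.

Let $\pi\in\Pi$ have first edge $e$ and last edge $f$. If
$\mu^+(e)\ge\mu^-(f)$, call $\pi$ \emph{forward} and put
$\cT_\pi=\{\tau:e\in\tau^+\}$. Otherwise call it \emph{backward} and put
$\cT_\pi=\{\tau:f\in\tau^-\}$. The set $\cT_\pi$ has weight
$\mu_\pi=\max\{\mu^+(e),\mu^-(f)\}$ and contains the ear of $\pi$. By (F)
and (B), $\pi\subseteq\bi_\tau$ for all $\tau\in\cT_\pi$, and
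\begin{equation}\label{eq:g}
g(\pi)\le\mu^+(f)+\mu^-(e)\le4\mu_\pi .
\end{equation}
Two segments of the form $\tau^+$ that share an edge coincide from that
edge on. Therefore the sets $\cT_\pi$ of two forward pieces are either
disjoint or nested. The same holds for backward pieces.

\emph{Many ears have balanced tolls.} Let $d_\pi=\alpha_\pi/\mu_\pi$. Draw
an ear $\tau$ with probability $w_\tau/W$, and set
\[
X=\sum_{\pi\in\Pi}d_\pi\IND{\tau\in\cT_\pi},\qquad
Y=\sum_{\pi\in\Pi}d_\pi\gamma_\pi(\bi_\tau).
\]
Then $\EXP X=\sum_\pi\alpha_\pi/W\ge1/2$, and $\EXP Y\le4$ by
(\ref{eq:g}). Write $X=X^++X^-$ according to the type of the pieces. With
all sums restricted to forward pieces,
\[
\EXP(X^+)^2\le\frac2W\sum_\pi d_\pi
\sum_{\pi':\,\cT_{\pi'}\subseteq\cT_\pi}\alpha_{\pi'}
\le\frac2W\sum_\pi d_\pi\mu_\pi=\frac2W\sum_\pi\alpha_\pi .
\]
The second inequality holds because the ear of each $\pi'$ in the inner
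sum belongs to $\cT_\pi$. The analogous bound holds for $X^-$, so
$\EXP X^2\le2\EXP(X^+)^2+2\EXP(X^-)^2\le4$. By Lemma~\ref{le:standard}(a),
$\PROB[X>1/4]\ge1/64$, and by Markov's inequality,
$\PROB[Y>512]\le1/128$. Thus
\begin{equation}\label{eq:good}
\PROB[X>1/4,\ Y\le512]\ge1/128 .
\end{equation}

\emph{Application of Lemma~\ref{le:test}.} Set
\[
r=2^{-24}\sqrt{\frac{nW\ln(1/\delta)}{\kappa}},\qquad
a_\pi=\sqrt{\frac{\alpha_\pi}{2\kappa}},\qquad
\Delta_\pi=\frac{32\,r\,d_\pi}{n},\qquad M=2^{13},
\]
and suppose that $p(r)\le\delta$. We have $a_\pi\le|\pi|$. If $\delta_0$
is small enough, then $p(r)\le1/4$ and
$r^2\ge nW/\kappa\ge n\sum_\pi a_\pi^2$. Since
$\mu_\pi\ge\max\{1,\alpha_\pi\}$,
\[
d_\pi\le\min\{1,\sqrt{\alpha_\pi}\}\le\sqrt{2\kappa}\,\min\{1,a_\pi\}.
\]
The assumption on $n$ gives $r/n\le2^{-24}/\sqrt\kappa$. Hence
$8M\Delta_\pi\le\min\{1,a_\pi\}$, and the lemma applies.

For an ear $\tau$ in the event of (\ref{eq:good}), take $\bi=\bi_\tau$ and
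$\Pi'=\{\pi:\tau\in\cT_\pi\}$. Then $D=32rX/n$ and $T(\bi_\tau)=32rY/n$.
So $nD\ge8r$, $MD\ge4T(\bi_\tau)$, and $p(nD)\le\delta$. Average the
conclusion of the lemma over $\tau$, and use
$\mu_\pi\Delta_\pi/a_\pi^2=64\kappa r/n$. This gives
\[
\frac1{128}\ln\frac1{8\delta}
\le32M^2\sum_{\pi\in\Pi}\frac{\mu_\pi}{W}\,\frac{\nu_\pi\Delta_\pi^2}{a_\pi^2}
\le2^{38}\,\frac{\kappa r^2}{nW}=2^{-10}\ln\frac1\delta ,
\]
which is false for $\delta\le1/64$. Therefore $p(r)>\delta$. The theorem
follows because $W\ge\Psi^2/16$ and $\kappa=O(\ln\ln(3K))$.
\end{proof}

\section{A lower bound for the leading term}
\label{sec:lead}

We now turn to the term $\Phi\sqrt n$. Here the adversary will react to
the choices of the decision maker.

\begin{theorem}\label{th:lead}
There is a universal $c>0$ such that the following holds on every graph.
If $n\ge4K|E|$, then for every algorithm there is an adversary with
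\[
\PROB\left[R_n>\frac{c\,\Phi\sqrt n}{\ln^{3/2}|\cC|}\right]\ge c .
\]
\end{theorem}

Together with Theorems~\ref{th:upper} and~\ref{th:fixed} and with
(\ref{eq:compare}), this gives the characterization announced in the
abstract.

\begin{corollary}\label{cor:main}
There are universal $c,C,\delta_0>0$ such that for every graph, every
$\delta\le\delta_0$, and every $n\ge K|E|\ln(1/\delta)$,
\[
c\left(\frac{\Phi}{\ln^{3/2}|\cC|}
+\Psi\sqrt{\frac{\ln(1/\delta)}{\ln\ln(3K)}}\right)
\le\frac{R_n^*(\delta)}{\sqrt n}
\le C\Bigl(\Phi+\Psi\sqrt{\ln(1/\delta)}\Bigr).
\]
\end{corollary}

To prove Theorem~\ref{th:lead} we first extract a regular part of the
graph. The use of potentials below follows Frank's treatment of chain and
antichain families by minimum cost flows \cite{Fra80}.

\begin{lemma}\label{le:grid}
There are $w\ge2$ paths with union $H$, an integer $1\le\rho\le K$, and a
set $E^*\subseteq H$ with the following properties. Each edge of $E^*$
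lies on exactly one of the $w$ paths. Every path contained in $H$ has
exactly $\rho$ edges in $E^*$. The number $\Lambda=\rho\sqrt w$ satisfies
$\Lambda\ge K$ and $\Phi\le C\Lambda\ln^{3/2}|\cC|$, where $C$ is
universal.
\end{lemma}

\begin{proof}
Let $\cov(k)$ be the largest number of edges covered by $k$ paths. For an
integer $j\ge1$, let $G(j)=\max_{k\ge0}(\cov(k)-jk)$, and let $w_j$ be the
largest maximizer. No edge lies on all paths, so $\cov(2)=2K$ by Menger's
theorem. Hence $w_j\ge2$ for $j\le K$. Choose $\rho\in\{1,\ldots,K\}$
maximizing $\rho\sqrt{w_\rho}$. Put $w=w_\rho$, and take $w$ paths
covering $\cov(w)$ edges. Comparison with $j=K$ shows that
$\Lambda\ge K$.

We have $G(j)=0$ for $j\ge K$, and
$G(j)\le G(j+1)+w_j\le G(j+1)+\Lambda^2/j^2$ for $j<K$. So
$G(j)\le2\Lambda^2/j$, that is, $\cov(k)\le jk+2\Lambda^2/j$ for all $j$
and $k$. The maximality of $w_1$ implies $\cov(w_1)=|E|$, and thus
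$|\cC|\le w_1\le\Lambda^2$. For $1\le k\le|\cC|$ take
$j=\lceil\Lambda/\sqrt k\,\rceil\le2\Lambda/\sqrt k$. Since $\cov$ is
constant from $|\cC|$ on, we get
\[
\cov(k)\le4\Lambda\sqrt{\min\{k,|\cC|\}}\qquad\text{for all }k .
\]
An edge with $2^{-i}<x_e^*\le2^{1-i}$ is covered by $2^i$ independent
$x^*$-walks with probability at least $1/2$. There are thus at most
$2\cov(2^i)$ such edges, and each has $\phi(x_e^*)\le i2^{1-i}$. Therefore
\[
\Phi\le8\Lambda\sum_{i\ge1}\sqrt{2i\min\{1,2^{-i}|\cC|\}}
\le C\Lambda\ln^{3/2}|\cC| .
\]

To find $E^*$, replace each edge by an arc of capacity $1$ and profit $1$
and a parallel arc of infinite capacity and profit $0$. Add an arc from
$v$ to $u$ of infinite capacity and profit $-\rho$. Our $w$ paths define
an integer circulation of maximum profit, namely $G(\rho)$. Its residual
network has no cycle of positive profit. So there is an integer potential
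on $V$ whose increment along every residual arc is at least the profit of
that arc. The increment along an edge of $H$ is then $0$ or $1$, and it is
$0$ if the edge is used by two or more of the $w$ paths. The total
increment from $u$ to $v$ is $\rho$. Let $E^*$ be the set of edges of $H$
with increment $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lead}]
\emph{The adversary.} Let $z_e$ and $z_s$ be the numbers of the $w$ paths
that pass through an edge $e$ and a vertex $s$. A \emph{strand} is a
maximal segment whose edges and interior vertices all have $z=1$. A path
in $H$ that contains an edge of a strand contains the whole strand, and
the first vertex $s$ of a strand has $z_s\ge2$. Below, $\pi$ ranges over
the strands that meet $E^*$, and $\alpha_\pi=|\pi\cap E^*|/(\rho w)$.
These weights sum to $1$, and along any path in $H$ they sum to $1/w$.
Note that $\Lambda^2=\rho|E^*|\le K|E|\le n/4$.

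Let $\epsilon=\frac15\sqrt{w/n}\le\frac15$. The adversary draws
independent uniform signs $\omega_\pi$ and sets $m_{\pi,0}=0$. In round
$t$ it draws conditionally independent signs $\xi_{\pi,t}$ with means
$\epsilon(\omega_\pi-m_{\pi,t-1})$. The loss is $(1-\xi_{\pi,t})/2$ on the
edges of $\pi\cap E^*$, it is $1/2$ on $H\setminus E^*$, and it is $1$
outside $H$. Call $\xi_{\pi,t}$ \emph{seen} if $\bI_t$ meets
$\pi\cap E^*$. In that case put
\[
m_{\pi,t}=m_{\pi,t-1}+\epsilon\,(1-m_{\pi,t-1}^2)\,\xi_{\pi,t},
\]
and otherwise put $m_{\pi,t}=m_{\pi,t-1}$.

Let $\cF_t$ be the history of the decision maker after round $t$. Given
$\cF_t$, the signs $\omega_\pi$ are independent with means $m_{\pi,t}$.
This follows by induction from Bayes' rule. Indeed, if $\omega$ has mean
$m$, then a seen sign $\xi$ has likelihood
$(1+\epsilon(\omega-m)\xi)/2$, and the posterior mean is
$m+\epsilon(1-m^2)\xi$. In particular, every $\xi_{\pi,t}$ has mean zero
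given $\cF_{t-1}$ and $\bI_t$. Hiding a signal by subtracting the current
estimate of the observer is an idea from Kyle's model of insider trading
\cite{Kyl85}.

Let $J$ be the total number of edges outside $H$ on
$\bI_1,\ldots,\bI_n$, counted with multiplicity. Then
$\widehat L_n=(nK+J-U)/2$, where $U$ is a sum of $n$ martingale
differences bounded by $K$. So $\EXP U=0$ and
$\|U\|_2\le K\sqrt n\le\Lambda\sqrt n$.

\emph{A competing path.} Given $\cF_n$, the variables
$\zeta_\pi=\omega_\pi-m_{\pi,n}$ are independent and centered, with
variances $1-m_{\pi,n}^2$. Put $\zeta_e=\zeta_\pi$ if $e$ is the first
edge of $\pi$, and $\zeta_e=0$ for all other edges. Using fresh
randomness, let $\bQ$ be the random path in $H$ that leaves a vertex $s$
along $e$ with probability
\[
\frac{z_e}{z_s}\left(1+\frac14\Bigl(\zeta_e
-\sum_{f\text{ leaving }s}\frac{z_f}{z_s}\zeta_f\Bigr)\right).
\]
These numbers are nonnegative since $|\zeta_e|\le2$. Given $\cF_n$, the
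transition probabilities at different vertices are independent, with
means $z_e/z_s$. So if $\pi$ starts at $s$,
\begin{equation}\label{eq:tilt}
\PROB[\pi\subseteq\bQ\,|\,\cF_n]=\frac1w,\qquad
\EXP\bigl[\zeta_\pi\IND{\pi\subseteq\bQ}\,\big|\,\cF_n\bigr]
=\Bigl(1-\frac1{z_s}\Bigr)\frac{1-m_{\pi,n}^2}{4w}
\ge\frac{1-m_{\pi,n}^2}{8w}.
\end{equation}
We have $L_{\bQ,n}=(nK-U^*)/2$, where
$U^*=\rho w\sum_\pi\alpha_\pi\IND{\pi\subseteq\bQ}\sum_t\xi_{\pi,t}$.
Therefore
\[
2R_n\ge Z:=\min\{J,\Lambda\sqrt n\}-U+U^* .
\]

\emph{The mean of $Z$.} Let $N_\pi$ be the number of seen signs of $\pi$.
Unseen signs have no influence on the history. Hence
\[
\EXP\Bigl[\sum_t\xi_{\pi,t}\,\Big|\,\cF_n,\omega,\bQ\Bigr]
=\epsilon(n-N_\pi)\zeta_\pi+\EXP\Bigl[\sum_t\xi_{\pi,t}\,\Big|\,\cF_n\Bigr].
\]
The last term has mean zero, so (\ref{eq:tilt}) yields
\begin{equation}\label{eq:mean}
\EXP U^*\ge\frac{\epsilon\rho}{8}\,
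\EXP\sum_\pi\alpha_\pi(n-N_\pi)(1-m_{\pi,n}^2)\ge0 .
\end{equation}
Let $\cG=\{J\le\Lambda\sqrt n\}$. If $\PROB[\cG]<1/2$, then
$\EXP Z\ge\Lambda\sqrt n/2$. Suppose then that $\PROB[\cG]\ge1/2$.

A path with $j$ edges outside $H$ has at most $j+1$ maximal stretches
inside $H$, and each of them extends to a path in $H$. The strands that it
sees thus have total weight at most $(j+1)/w$. Consider the rounds at the
end of which the count of edges outside $H$ is still at most
$\Lambda\sqrt n\le n/2$. The signs seen in these rounds have total weight
at most $3n/(2w)$. In particular, $\sum_\pi\alpha_\pi N_\pi\le3n/4$ on
$\cG$. Whether round $t$ is one of these rounds is determined by
$\cF_{t-1}$ and $\bI_t$. So the processes $m_{\pi,t}$, frozen after the
last of these rounds, are martingales. They move by at most $\epsilon$ per
seen sign, which gives
\[
\EXP\Bigl[\mathbf{1}_{\cG}\sum_\pi\alpha_\pi m_{\pi,n}^2\Bigr]
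\le\frac{3\epsilon^2n}{2w}=\frac3{50}.
\]
Restrict the expectation in (\ref{eq:mean}) to $\cG$, and use
$(n-N_\pi)(1-m_{\pi,n}^2)\ge n-N_\pi-nm_{\pi,n}^2$. We obtain
\[
\EXP U^*\ge\frac{\epsilon\rho n}{8}\Bigl(\frac18-\frac3{50}\Bigr)
\ge\frac{\Lambda\sqrt n}{640}.
\]
In both cases, $\EXP Z\ge\Lambda\sqrt n/640$.

\emph{The second moment of $Z$.} Let
$M_\pi=\sum_t\bigl(\xi_{\pi,t}-\epsilon(\omega_\pi-m_{\pi,t-1})\bigr)$.
This is a sum of martingale differences, and $\EXP M_\pi^2\le n$. Since
$\sum_\pi\alpha_\pi\IND{\pi\subseteq\bQ}=1/w$, the Cauchy--Schwarz
inequality gives
\[
|U^*|\le2\epsilon n\rho+\rho\sqrt w\Bigl(\sum_\pi\alpha_\pi M_\pi^2\Bigr)^{1/2}.
\]
Hence $\|U^*\|_2\le\frac75\Lambda\sqrt n$ and $\|Z\|_2\le4\Lambda\sqrt n$.
By Lemma~\ref{le:standard}(a), $R_n>\Lambda\sqrt n/2560$ with probability
at least $5120^{-2}$. Lemma~\ref{le:grid} completes the proof.
\end{proof}

\section{Conclusions}

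The high-probability regret of the on-line shortest path problem with
edge feedback is governed by two different properties of the graph. The
cost of finding a good path is described by the flow parameter $\Phi$.
The additional cost of high confidence is described by the ear parameter
$\Psi$, which measures how strongly the observations along a path can be
correlated. One algorithm attains both terms, and its trade-off between
typical regret and tail length is optimal on every graph, up to a
universal constant, in the range covered by Section~\ref{sec:conf}.

Some questions remain open. The two sides of Corollary~\ref{cor:main}
differ by a factor of order $\ln^{3/2}|\cC|$ in the first term and
$\sqrt{\ln\ln K}$ in the second, so we have not determined
$R_n^*(\delta)$ up to a universal constant. The corollary also requires
$\delta$ to lie below a very small universal threshold, and all our lower
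bounds assume paths of equal length. Finally, we do not know whether the
bound of Theorem~\ref{th:upper} can be achieved in $O(|E|)$ time per
round.

\section{Appendix}

The following two inequalities are standard. The first is a form of the
Paley--Zygmund inequality.

\begin{lemma}\label{le:standard}
{\rm(a)} If $\EXP X\ge a>0$ and $\EXP X^2\le b$, then
$\PROB[X>a/2]\ge a^2/(4b)$.

\noindent
{\rm(b)} For probability measures $\PROB_0,\PROB_1$ and an event $\cE$,
\[
\mathrm{KL}(\PROB_0\,\|\,\PROB_1)\ge\PROB_0[\cE]\ln\frac1{\PROB_1[\cE]}-\ln2 .
\]
\end{lemma}

\begin{proof}
For (a), $a\le a/2+\EXP[X\IND{X>a/2}]\le a/2+\sqrt{b\,\PROB[X>a/2]}$. For
(b), apply the data processing inequality to the indicator of $\cE$, and
bound the binary entropy by $\ln2$.
\end{proof}

\end{document}
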